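# Near-Optimal SFO Complexity of Riemannian Stochastic Gradient Descent with Cyclic Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far scheduling alone can reduce the stochastic first-order oracle (SFO) complexity of Riemannian stochastic gradient descent (RSGD). For every $C^\infty$ objective on a compact manifold, bounded gradient noise, and every $\delta>0$, RSGD with a constant learning rate and an explicit, predetermined batch size schedule finds an $\epsilon$-stationary point with $O(\epsilon^{-2-\delta})$ stochastic gradients. No convexity, nondegeneracy, or Łojasiewicz inequality is assumed, and no averaging or variance reduction is used. The exponent $2$ is optimal. The schedule repeatedly increases and resets the batch size in nested cycles. The resets are necessary: for each $\delta>0$, there is a smooth objective on which every schedule with a nondecreasing batch size and a nonincreasing learning rate needs $\Omega(\epsilon^{-3+\delta})$ stochastic gradients from some initial point.

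**Keywords:** Batch Size; Learning Rate; Lipschitz Stratification; Riemannian Stochastic Gradient Descent; SFO Complexity

## 1. Introduction

| Study/Theorem | Objective | Method | SFO Complexity |
|---|---|---|---|
| Ghadimi and Lan (2013) | Lipschitz gradient | SGD | $O(\epsilon^{-4})$ |
| Oowada and Iiduka (2025) | Retraction smooth | RSGD, constant BS | $O(\epsilon^{-4})$ |
| Fang et al. (2019) | Lipschitz Hessian | SGD with averaging | $\tilde O(\epsilon^{-3.5})$ |
| Fang et al. (2018); Zhang et al. (2018) | Mean-square smooth | Variance reduction | $O(\epsilon^{-3})$ |
| Allen-Zhu (2018); Foster et al. (2019) | Smooth and convex | Recursive regularization | $\tilde O(\epsilon^{-2})$ |
| Theorem 6 | $C^\infty$, nonconvex | RSGD, cyclic BS or LR | $O(\epsilon^{-2-\delta})$ |
| Theorem 8(I) | $C^\infty$, nonconvex | RSGD, increasing BS | $\Omega(\epsilon^{-3+\delta})$ |
| Theorem 8(II) | $C^\infty$, nonconvex | RSGD, any schedule | $\Omega(\epsilon^{-2+\delta})$ |

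*Table 1: Stochastic gradients needed to reach gradient norm $\epsilon$. The last three rows keep the objective and a compact domain fixed as $\epsilon\to0$. The earlier upper bounds require fewer derivatives and are essentially independent of the dimension.*

RSGD (Bonnabel, 2013) is a standard method for learning problems on manifolds, such as principal component analysis on the Stiefel manifold. Its user chooses a learning rate (LR) $\eta_t$ and a batch size (BS) $b_t$. Oowada and Iiduka (2025) proved that an increasing BS gives an $O(1/T)$ bound on the squared gradient norm after $T$ iterations. They also proposed that it lowers the SFO complexity $\sum_t b_t$ from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$. Their calculation, however, applies only when $\epsilon$ exceeds a fixed threshold (Remark 9).

This leaves a basic question. Estimating the gradient at a single point to accuracy $\epsilon$ already takes about $\epsilon^{-2}$ samples. Can a schedule make RSGD *find* a stationary point of a nonconvex function at essentially the same cost? We show that it can, and that an increasing BS cannot.

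### 1.1 Previous Results and Our Contributions

**Constraint:** We allow any compact Riemannian manifold. On a noncompact manifold, including Euclidean space, the result applies as long as the iterates remain in a given compact set.

**Learning rate and batch size:** Our analysis uses the ratio $\eta_t/b_t$, whose role was emphasized by Smith et al. (2018). Cycles in the LR (Loshchilov and Hutter, 2017) and in the BS (Mu et al., 2018) have been proposed on empirical grounds. For the final objective gap in noisy smooth convex problems, Grimmer and Shen (2026) found optimal step sizes that decrease monotonically. For nonconvex stationarity, we obtain a polynomial advantage of cycles over monotone schedules.

**Objective function:** Rates close to $\epsilon^{-2}$ are known under convexity (Table 1). Under Łojasiewicz-type conditions, the known rates depend on the Łojasiewicz exponent (Fatkhullin et al., 2022). We assume only smoothness, so the critical points may be nonisolated or infinitely flat.

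**SFO complexity:** The lower bounds $\Omega(\epsilon^{-4})$ of Drori and Shamir (2020) and Arjevani et al. (2023), and $\Omega(\epsilon^{-3})$ under higher-order smoothness (Arjevani et al., 2020), use instances that change with $\epsilon$. They do not determine the complexity for a fixed smooth objective. For such an objective, estimating the entire gradient field by nonparametric regression (Stone, 1982) costs $\epsilon^{-2-\delta}$ samples. Our theorem shows that the local, memoryless RSGD recursion attains the same exponent.

**Proof technique:** We use Lipschitz stratifications (Mostowski, 1985; Parusiński, 1988) in the uniform form of Halupczok and Yin (2018). The closest uses in optimization are by Lai and Song (2025) and Chzhen and Schechtman (2026), who analyze the subgradient method on definable functions. Passing from smooth functions to polynomials on small balls follows Yomdin (1983). Treating a graph together with a horizontal hyperplane is borrowed from Lipschitz contact equivalence (Ruas and Valette, 2011). Our Hölder estimate follows a familiar pattern from Young integration (Young, 1936; Davie, 2008).

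**Contributions:**

- We give an explicit schedule with SFO complexity $O(\epsilon^{-2-\delta})$ for every smooth objective (Theorem 6).
- We give a single BS sequence that reaches gradient norm $S^{-1/2+o(1)}$ after $S$ samples, almost surely, on every compact manifold (Corollary 7).
- We show that the exponent cannot be below $3$ for an increasing BS, or below $2$ for any schedule (Theorem 8).

## 2. Preliminaries

Throughout, smooth means $C^\infty$. Let $\mathcal M$ be a smooth Riemannian manifold without boundary. By Nash (1956), we may regard it as isometrically embedded in $\mathbb R^n$ with $n\ge2$. We write $|\cdot|$ for the Euclidean norm. Fix a compact set $\Omega\subset\mathcal M$, with $\Omega=\mathcal M$ if $\mathcal M$ is compact.

**Definition 1 (Retraction).** A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.

We minimize $f=\mathbb E_\xi[f_\xi]$ under the following assumptions.

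**Assumption 2 (Smoothness).** The function $f$ is smooth, and for some $L_r>0$ and all $(x,v)\in T\mathcal M$,
$$f(R_x(v))\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\tfrac{L_r}{2}|v|^2 .$$

**Assumption 3 (Bounded Noise).** For $x\in\Omega$, the vector $\operatorname{grad}f_\xi(x)$ has mean $\operatorname{grad}f(x)$ and lies within distance $\sigma$ of it almost surely.

Assumption 3 holds for every finite average of smooth functions under uniform sampling. RSGD is the recursion
$$x_{t+1}=R_{x_t}\big(-\eta_t\operatorname{grad}f_{B_t}(x_t)\big),$$
where $f_{B_t}$ averages $b_t$ fresh independent samples.

A *schedule* is a deterministic sequence $(\eta_t,b_t)$ with $0<\eta_t\le\eta_{\max}<2/L_r$. Its SFO complexity is $\sum_tb_t$. We call $\eta_t/b_t$ the *temperature* of a step. The *duration* of a stretch of steps is the sum of its LRs. A point $x$ is *$\epsilon$-stationary* if $|\operatorname{grad}f(x)|\le\epsilon$.

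"For small $\epsilon$" means for $\epsilon$ below a threshold that depends on $\mathcal M,\Omega,R,f,\sigma,\eta_{\max}$ and the fixed exponents in the statement. The threshold does not depend on $x_0$ or on the size of the dataset.

## 3. Convergence Analysis

The usual descent lemma allows noise at temperature $\tau$ to raise $f$ by order $\tau$ per unit of duration. This forces $\tau\approx\epsilon^2$ throughout the run. The next lemma shows that, for a smooth objective, these increases do not accumulate. It is proved in Appendix C.4.

**Lemma 4 (Underlying Analysis).** Fix $\gamma>0$ and let $\epsilon$ be small. Under Assumptions 2 and 3, consider a schedule with $\eta_t\ge\epsilon^4$ and $\sum_tb_t\le\epsilon^{-3}$. With probability at least $1-\epsilon^2$, either RSGD leaves $\Omega$ or the following holds. If $\tau\ge\epsilon^4$ and steps $i,\dots,j-1$ have temperature at most $\tau$, then
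$$f(x_j)\le f(x_i)+\epsilon^{-\gamma}\tau,\qquad |x_j-x_i|^2\le\epsilon^{-\gamma}(\tau+h)\sum_{t=i}^{j-1}\eta_t,$$
where $h=\max_{i\le k,l\le j}|f(x_k)-f(x_l)|$.

### 3.1 Case (i): Cyclic BS or Cyclic LR

Choose integers $J\ge5n+26$ and $W\ge2$, and set
$$K=W^J,\qquad \epsilon=K^{-J},\qquad D=2J+2,\qquad H_j=K^{1-j},\qquad \Gamma_m=\epsilon^{-1}K^{2(n+1-m)}. \tag{1}$$
Thus $H_0=K$ and $H_D=\epsilon^2/K$.

**Definition 5 (Cyclic Schedule).** For $1\le j\le D$ and $0\le m\le n$, a *stage* $\mathsf S(j,m)$ is any sequence of steps with
$$\frac{H_j}{2K}\le\frac{\eta_t}{b_t}\le\frac{H_j}{K},\qquad H_j\Gamma_m^2\le\sum_t\eta_t\le2H_j\Gamma_m^2 .$$
Write concatenation as a product. Let $\mathsf B(j,n+1)$ be empty. For $0\le m\le n$ and $0\le j<D$, set $\mathsf B(D,m)=\mathsf S(D,m)$ and
$$\mathsf U(j+1,m)=\mathsf S(j+1,m)\,\mathsf B(j+1,m+1),\qquad \mathsf B(j,m)=\Big[\mathsf B(j+1,m)^{W^4}\,\mathsf U(j+1,m)^{4K}\Big]^{W^4}. \tag{2}$$
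The cyclic schedule is $\mathsf B(0,0)$. The first iterate of each copy of $\mathsf B(D,m)$, $m\le n$, is a *checkpoint*.

For large $W$, the stages can be realized with a constant LR $\eta$ and BS $\lceil\eta K/H_j\rceil$. They can also be realized with BS $1$ and LR $H_j/K$.

**Theorem 6.** The cyclic schedule has SFO complexity at most $\epsilon^{-2-(5n+26)/J}$. Fix $J$ and suppose that Assumptions 2 and 3 hold. For small $\epsilon$ of the form (1) and every $x_0\in\Omega$, with probability at least $1-\epsilon^2$, either RSGD leaves $\Omega$ or both of the following hold.

(I) Some checkpoint is $\epsilon$-stationary.

(II) If the LR is the constant $\eta_{\max}$, the checkpoint with the smallest minibatch gradient norm is $2\epsilon$-stationary.

Consecutive values of $\epsilon$ in (1) have bounded ratio. Taking $J\ge(5n+26)/\delta$ with $\delta\in(0,1]$ therefore gives complexity $O(\epsilon^{-2-\delta})$ as $\epsilon\to0$. The dependence of the schedule on $\epsilon$, $\delta$, and $n$ can be removed.

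**Corollary 7.** For every $\eta>0$, there is one sequence $(b_t)_{t\ge0}$ with the following property. Let $\mathcal M$ be compact, and let Assumptions 2 and 3 hold with $L_r<2/\eta$. From every initial point, RSGD with LR $\eta$ almost surely satisfies
$$\min\Big\{|\operatorname{grad}f(x_t)|:\ \sum_{k<t}b_k\le S\Big\}\le S^{-1/2+o(1)}\qquad(S\to\infty).$$

The proofs are in Appendices A, C.5, and C.6.

### 3.2 Case (ii): Increasing BS; Constant, Decaying, or Warm-up LR

For $A\ge1$, call a schedule *$A$-monotone* if $\eta_t/b_t\le A\eta_s/b_s$ whenever $s\le t$. A nondecreasing BS with a constant, diminishing, cosine annealing, or polynomial decay LR is $1$-monotone. Adding a warm-up that multiplies the LR by at most $A$ gives an $A$-monotone schedule.

**Theorem 8.** For every $\delta>0$, there is a problem on a flat torus that satisfies Assumptions 2 and 3 and has the following property. Fix $A\ge1$, let $\epsilon$ be small, and consider either

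(I) an $A$-monotone schedule with $\sum_tb_t\le\epsilon^{-3+\delta}$, or

(II) an arbitrary schedule with $\sum_tb_t\le\epsilon^{-2+\delta}$.

Then there is an initial point from which, with probability at least $1-\epsilon$, no iterate is $\epsilon$-stationary.

The proof is in Appendix C.7.

## 4. Comparison of SFO Complexity between Increasing BS and Cyclic BS

**Why is a cyclic BS better?** A small gradient requires a temperature near $\epsilon^2$. Crossing a long slope of size $2\epsilon$ at that temperature costs about $\epsilon^{-3}$ samples. A monotone schedule that has cooled just before such a slope must pay this price. A cyclic schedule heats up and crosses it cheaply.

Heating undoes earlier cooling, so the difficulty is to bound the number of cycles. In (2), the index $j$ is the scale at which $f$ is resolved. At each scale, all but a few levels of $f$ admit a Lipschitz vector field along which $f$ increases at nearly unit rate. The exceptional levels are passed with a few finer cycles. If RSGD is slow at any other level, we obtain a new direction, nearly orthogonal to those found at coarser scales. The index $m$ counts these directions, so it can increase at most $n$ times. Hence the expensive repetition count $4K$ occurs at most $n+1$ times along any branch of the recursion, however large $J$ is.

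**Remark 9.** The $O(\epsilon^{-2})$ calculation of Oowada and Iiduka (2025, Appendix A) fixes the number $M$ of BS increases and divides by $M\epsilon^2-\tilde Q_3\sigma^2/b_0$. This quantity is negative for small $\epsilon$. Theorem 8(I) shows that the resulting restriction on $\epsilon$ cannot be removed uniformly in $x_0$. It also applies to their criterion, because $\min_t\mathbb E|\operatorname{grad}f(x_t)|^2\le\epsilon^2$ implies that some iterate is $2\epsilon$-stationary with probability at least $3/4$.

## 5. Conclusion

For smooth objectives on compact manifolds with bounded noise, the optimal SFO exponent of RSGD over predetermined schedules is $2$. Nested cycles attain it, whereas monotone schedules have exponent at least $3$. The result is asymptotic. The threshold on $\epsilon$ depends on the dimension and on high derivatives of $f$ through constants that we do not estimate, so we make no claim about practical accuracies. The case of noise with only bounded variance remains open.

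## Appendix A. Calculation of SFO Complexity

**[Samples]** A stage uses at most $4K\Gamma_0^2=4K^{4n+5}\epsilon^{-2}$ samples. The number $s(j,m)$ of stages in $\mathsf B(j,m)$ satisfies
$$s(j,m)=W^8s(j+1,m)+4KW^4\big(1+s(j+1,m+1)\big).$$
Since $W^8+8W^4\le W^9$, downward induction on $j$ gives $s(j,m)\le W^{9(D-j)}K^{n+1-m}$. Since $W^{9D}\le K^{19}$, we obtain
$$\sum_tb_t\le4K^{5n+25}\epsilon^{-2}\le\epsilon^{-2-(5n+26)/J}\le\epsilon^{-3}.$$
Also, $\eta_t\ge H_D/(2K)\ge\epsilon^4$ at every step.

**[Duration]** The duration $t(j,m)$ of $\mathsf B(j,m)$ satisfies
$$t(j,m)\le10W^4H_j\Gamma_m^2. \tag{3}$$
This is clear for $j=D$. If it holds for $j+1$, then (2) gives
$$t(j,m)\le W^4H_j\Gamma_m^2\big(10W^8/K+8+40W^4/K^4\big),$$
which implies (3) for $j$.

## Appendix B. Stratified Vector Fields

Fix a degree bound. For a polynomial $P$ on $\mathbb R^n$ of at most that degree, $s>0$, and $y\in\mathbb R^n$, define subsets of $\mathbb R^{n+2}=\{(x,u,z)\}$ by
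$$Y_1=\{P(x)=su+z\},\qquad Y_2=\{z=0\},\qquad Y_3=\{x=y\}.$$
Let $X=X(P,s,y)=Y_1\cup Y_2\cup Y_3$. These sets form a semialgebraic family of closed sets of dimension $n+1$. In this appendix, the constants $C$ and $N_0$ depend only on $n$ and the degree bound. In particular, they do not depend on $P$, $s$, or $y$.

We use the following case of Halupczok and Yin (2018, Theorem 1.3.5 and Definition 1.3.3(3) with $c=2$).

**Fact 10.** There are closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^{n+1}=X$, semialgebraic jointly with the parameters, with the following properties.

(a) Each $X^e\setminus X^{e-1}$ is empty or an $e$-dimensional $C^1$ manifold. Its connected components are called strata. The closure of a stratum is a union of strata.

(b) Let $\Pi_q$ be the orthogonal projection onto the tangent space of the stratum through $q$. Given $q_0\in X^{e_0}\setminus X^{e_0-1}$, choose successively a point $q_l\in X^{e_{l-1}-1}$ nearest to $q_0$, and let $e_l$ be the dimension of its stratum. Put $Q_0=I$, $Q_l=\Pi_{q_1}\cdots\Pi_{q_l}$, and $\Delta_l=\operatorname{dist}(q_0,X^{e_l-1})$. Whenever $\Delta_l<\infty$,
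$$\|(I-\Pi_{q_0})Q_l\|\le C\frac{\Delta_0}{\Delta_l},\qquad \|(\Pi_{q_0}-\Pi_{q'})Q_l\|\le C\frac{|q_0-q'|}{\Delta_l}$$
for all $q'\in X^{e_0}\setminus X^{e_0-1}$ with $|q_0-q'|\le2\Delta_0$.

Each $Y_i$ is a union of strata. Indeed, any two of them meet transversally, so $X$ is not a $C^1$ hypersurface at an intersection point. Each top-dimensional stratum therefore lies in exactly one of $Y_1$ and $Y_2$. These strata are dense in $Y_1$ and $Y_2$, so both are unions of strata by (a). Finally, $Y_3$ is the closure of $X\setminus(Y_1\cup Y_2)$.

It follows that the line $Y_2\cap Y_3$ is a union of strata and that the point $Y_1\cap Y_2\cap Y_3$ lies in $X^0$. By uniform finiteness in semialgebraic families, $1\le|X^0|\le N_0$.

Call a Lipschitz field $V=(V_x,V_u,V_z)$ on $\mathbb R^{n+2}$ *stratified* if it is tangent to every stratum. Tangency to $Y_1$ and $Y_2$ gives
$$\langle\nabla P(x),V_x\rangle=sV_u+V_z\ \text{ on }Y_1,\qquad |V_z(x,u,z)|\le\operatorname{Lip}(V)\,|z|. \tag{4}$$
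Put $d_m(p)=\min\{1,\operatorname{dist}(p,X^m)\}$. Then $d_{-1}\equiv1$, and $d_{n+1}=0$ on $X$.

The next lemma is the extension argument of Mostowski and Parusiński. We include it because we need a uniform constant.

**Lemma 11.** If $a\in X^m\setminus X^{m-1}$ and $w$ is tangent to its stratum at $a$, there is a stratified $V$ with $V(a)=w$ and $\operatorname{Lip}(V)\le C|w|/d_{m-1}(a)$.

*Proof.* The case $m=0$ is trivial. Let $e\ge1$, and let $U$ be a $\lambda$-Lipschitz field tangent to the strata in $X^{e-1}$. We claim that $U'(q)=\Pi_qU(q)$ is $C\lambda$-Lipschitz on $X^e$.

For $q_0\in X^e\setminus X^{e-1}$, continue the chain in Fact 10 until $q_\nu\in X^0$. Since $U(q_\nu)=0$ and $\Pi_{q_l}U(q_l)=U(q_l)$ for $l\ge1$,
$$U(q_0)=\sum_{l<\nu}Q_l\big(U(q_l)-U(q_{l+1})\big),\qquad |U(q_l)-U(q_{l+1})|\le2\lambda\Delta_l .$$
Fact 10 gives
$$|U'(q_0)-U(q_0)|\le C\lambda\Delta_0,\qquad |(\Pi_{q_0}-\Pi_{q'})U(q_0)|\le C\lambda|q_0-q'|,$$
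the latter for $q'\in X^e$ with $|q_0-q'|<\Delta_0$. The second bound proves the claim for such pairs. If $|q_0-q'|\ge\Delta_0$, both points are within $2|q_0-q'|$ of $X^{e-1}$, and the first bound proves it.

Start with $U(q)=w\,(1-|q-a|/d_{m-1}(a))_+$. Apply the claim for $e=m,\dots,n+1$, extending to $\mathbb R^{n+2}$ by Kirszbraun's theorem each time. ∎

Away from $X^{m-1}$, the set $X^m$ looks like a bounded number of parallel planes.

**Lemma 12.** Let $\Delta=d_{m-1}(p)$, $\ell>0$, and $d_m(p)\le\ell\le\Delta/C$. There are a subspace $E$ and a set $Z$ of at most $N_0$ points with the following properties, where $\pi$ is the orthogonal projection onto $E^\perp$.

(I) If $|q-p|\le\ell$, then $\operatorname{dist}(\pi(q-p),Z)\le d_m(q)+C\ell^2/\Delta$.

(II) For $w\in E$, there is a stratified $V$ with $\operatorname{Lip}(V)\le C|w|/\Delta$ and $|V(p)-w|\le C|w|\ell/\Delta$.

*Proof.* Let $a\in X^m$ be nearest to $p$. Then $d_{m-1}(a)\ge\Delta/2$. Let $E$ be the tangent space of $X^m$ at $a$. Lemma 11 gives (II). Applied to unit vectors of $E$, it also shows that every tangent space of the $m$-manifold $X^m\cap B(a,10\ell)$ is a graph over $E$ with slope $O(\ell/\Delta)$. We may assume that this slope is at most $1/10$.

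Given $q$, let $b\in X^m$ be nearest to $q$, so that $|b-a|\le4\ell$. Orthogonal projection onto $a+E$ is a local diffeomorphism on the manifold above, and $X^m$ is closed. The segment from the projection of $b$ to $a$ therefore lifts to a path in $X^m$ that starts at $b$ and has length at most $5\ell$. Its endpoint $b'$ satisfies $|\pi(b-b')|\le C\ell^2/\Delta$ and lies in
$$X^m\cap(a+E^\perp)\cap B(a,10\ell).$$
This set is discrete and belongs to a fixed semialgebraic family, so it has at most $N_0$ points. Take $Z$ to be its image under $\pi(\cdot-p)$. ∎

## Appendix C. Proofs of the Lemma and Theorems

### C.1 Reduction to a Deterministic Statement

Compose $f$ with the tubular projection onto $\mathcal M$ and cut it off away from $\Omega$. This gives $F\in C_c^\infty(\mathbb R^n)$ with $F=f$ and $\nabla F=\operatorname{grad}f$ on $\Omega$. Write
$$x_{k+1}=x_k-\eta_k\nabla F(x_k)+e_k+r_k,$$
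where $e_k=\eta_k(\operatorname{grad}f-\operatorname{grad}f_{B_k})(x_k)$ and $r_k$ is the remainder of the retraction.

A *segment* $I=[i,j]$, $i<j$, consists of the iterates $x_i,\dots,x_j$. Put $T_{kl}=\sum_{t=k}^{l-1}\eta_t$ and $T=T_{ij}$. Let $\operatorname{diam}I$ be the diameter of these iterates and $\operatorname{osc}I$ the oscillation of $F$ on them. The segment is *$\tau$-quiet* if, for all $i\le k<l\le j$,
$$\Big|\sum_{t=k}^{l-1}e_t\Big|^2\le\tau T_{kl},\qquad |x_{k+1}-x_k|^2+|r_k|\le L\eta_k\big(F(x_k)-F(x_{k+1})+\tau\big). \tag{5}$$
The constant $L$ is fixed in the next proof. In a $\tau$-quiet segment, one step raises $F$ by at most $\tau$. A segment is *$h$-narrow* if it is $h$-quiet and $\operatorname{osc}I\le h$.

**Lemma 13.** In the setting of Lemma 4, with probability at least $1-\epsilon^2$, either RSGD leaves $\Omega$ or, for every $\tau$, every segment with temperatures at most $\tau$ is $\epsilon^{-\gamma}\tau$-quiet.

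*Proof.* Stop the process when it leaves $\Omega$. Each $e_t$ is a sum of $b_t$ martingale differences bounded by $\sigma\eta_t/b_t$. Apply Azuma's inequality in each coordinate and take a union bound over the pairs $k<l$. With failure probability at most $2n\epsilon^{-6}\exp(-\epsilon^{-\gamma/2}/2)\le\epsilon^2$, all pairs satisfy
$$\Big|\sum_{t=k}^{l-1}e_t\Big|^2\le n\sigma^2\epsilon^{-\gamma/2}\sum_{t=k}^{l-1}\frac{\eta_t^2}{b_t}.$$
This gives the first inequality of (5).

Put $a_k=-\eta_k\nabla F(x_k)+e_k$ and $c_0=1-L_r\eta_{\max}/2>0$. Assumption 2 yields
$$F(x_{k+1})-F(x_k)\le\frac{\langle e_k,a_k\rangle-c_0|a_k|^2}{\eta_k}\le\frac{|e_k|^2}{2c_0\eta_k}-\frac{c_0|a_k|^2}{2\eta_k}.$$
The first term on the right is at most $\epsilon^{-\gamma}\tau$. The vectors $a_k$ are bounded and $R$ is smooth, so $|x_{k+1}-x_k|^2+|r_k|\le C|a_k|^2$. Take $L=2C/c_0$. ∎

**Conventions for C.2–C.4.** The arguments are deterministic. All iterates lie in $\Omega$, all durations lie in $[\epsilon^4,\epsilon^{-4}]$, $\tau,h\ge\epsilon^4$, and $\epsilon$ is small. Constants $C$ may depend on the problem and on the fixed exponents.

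By Taylor's theorem, each fixed $\kappa>0$ determines a degree bound such that every ball of radius $2\epsilon^\kappa$ carries a polynomial $P$ of at most that degree with
$$|F-P|+|\nabla F-\nabla P|\le\epsilon^{20}.$$
We call $P$ a *model* of $F$ on the ball.

A *field* on a segment is an $\mathbb R^n$-valued function $v$ on its iterates. We put $\|v\|=\max\{\sup|v|,\operatorname{Lip}(v)\}$. The *rates* of $v$ are the numbers $\langle\nabla F(x_k),v(x_k)\rangle$ for $i\le k<j$.

### C.2 Displacement Bound

**Lemma 14.** There is $\Lambda=\Lambda(\epsilon)$, with $\Lambda\to\infty$ and $\Lambda=\epsilon^{-o(1)}$, such that the following holds. If $I$ is $\tau$-quiet, $\tau\le h$, and $\operatorname{osc}I\le h$, then
$$(\operatorname{diam}I)^2\le\Lambda hT, \tag{6}$$
and every field $v$ on $I$ satisfies
$$\Big|\sum_{k=i}^{j-1}\eta_k\langle\nabla F(x_k),v(x_k)\rangle+\langle v(x_i),x_j-x_i\rangle\Big|\le|v(x_i)|\sqrt{\tau T}+\Lambda\|v\|hT. \tag{7}$$

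*Proof.* It suffices to prove both bounds with $C\epsilon^{-18\kappa}$ in place of $\Lambda$, for each fixed $\kappa\in(0,1/2)$. Put $\alpha=1/2+\kappa$ and $\beta=\epsilon^{-4\kappa}\sqrt h$. Every duration $T'$ satisfies
$$hT'\le\beta^2T'^{\,2\alpha}\le\epsilon^{-16\kappa}hT'.$$
By (5), step $k$ has length at most $C\beta\eta_k^\alpha$. Let $A(I)=\max_{k<l}|x_l-x_k|/T_{kl}^\alpha$.

*Step 1: Young's inequality.* Suppose that $|g_l-g_k|\le A_1T_{kl}^\alpha$ and $|y_l-y_k|\le A_2T_{kl}^\alpha$ for all $k<l$. Then
$$\Big|\sum_{k=i}^{j-1}\langle g_k-g_i,y_{k+1}-y_k\rangle\Big|\le CA_1A_2T^{2\alpha}.$$
Indeed, a partition with $m$ interior points has one whose two neighbors are at most $2T/m$ apart in duration. Deleting it changes the Riemann sum by at most $A_1A_2(2T/m)^{2\alpha}$, and these errors are summable in $m$.

Apply this with $g_k=v(x_k)$ and $y_k=\sum_{t<k}e_t-x_k$. Since $\sum_k|r_k|\le2LhT$, the left side of (7) is at most
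$$|v(x_i)|\sqrt{\tau T}+C\|v\|\max\{A(I),\beta\}^2T^{2\alpha}. \tag{8}$$

*Step 2: if $I$ lies in a ball of radius $\epsilon^\kappa$, then $A(I)\le C\beta$.* Take a model on this ball and subtract the constant $F(x_i)$. Call the result $P$, so that $|P(x_k)|\le2h$. Use $X(P,h,0)$ and the lifts $p_k=(x_k,0,P(x_k))\in Y_1$. Distances between lifts are comparable to distances between iterates.

Let $\theta>0$ be a small constant. The constants denoted by $C$ below do not depend on it. We prove the following by downward induction on $m$:

> $(\ast_m)$ If the lifts of a subsegment $I'$ all lie within $\theta d_{m-1}(p)$ of some $p\in X$, then $A(I')\le C_m\beta$.

Statement $(\ast_{n+2})$ is trivial, and $(\ast_0)$ proves Step 2. Assume $(\ast_{m+1})$. Shrink $I'$ to a subsegment whose endpoints attain $A=A(I')$, and denote it again by $[i,j]$. We may assume $A\ge\beta$. Its diameter is $\ell=|x_j-x_i|=AT^\alpha$. If some step has length at least $\theta\ell$, then $A\le C\beta/\theta$.

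Suppose next that $d_m(p_k)\ge\theta\ell$ for some $k$. One endpoint is at least $\ell/2$ from $x_k$. Move from $k$ toward that endpoint until the lifts first leave $B(p_k,\theta^2\ell)$. Statement $(\ast_{m+1})$ and the bound for one step give
$$\theta^2\ell\le C(C_{m+1}+1)\beta T^\alpha,$$
which again bounds $A$.

In the remaining case, put $\Delta=d_{m-1}(p_i)$. The hypothesis of $(\ast_m)$ gives $\ell\le4\theta\Delta\le4\theta$. Apply Lemma 12 at $p_i$ with radius $C\ell$. Every $\pi(p_k-p_i)$ is within $C\theta\ell$ of $Z$, and consecutive ones differ by at most $C\theta\ell$. Since $|Z|\le N_0$, it follows that $|\pi(p_j-p_i)|\le C\theta\ell$.

Lemma 12(II), applied to the $E$-component of $p_j-p_i$, gives a stratified $V$ with
$$\operatorname{Lip}(V)\le C\theta,\qquad |V(p_i)-(p_j-p_i)|\le C\theta\ell .$$
Put $v(x_k)=V_x(p_k)$. Then $|V(p_k)|\le C\theta$ and $\|v\|\le C\theta$. By (4), the rates of $v$ have absolute value at most $C\theta h$. Thus (8) gives
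$$(1-C\theta)\ell^2\le C\theta hT+C\ell\beta T^\alpha+C\theta A^2T^{2\alpha}\le C\theta\ell^2+C\ell\beta T^\alpha .$$
For small $\theta$, this implies $A\le C\beta$ and completes the induction.

*Step 3: general segments.* If $[k,l]$ stays in $B(x_k,\epsilon^\kappa)$, Step 2 applies. Otherwise, Step 2 and the bound for the exit step give $\epsilon^\kappa\le C\beta T_{kl}^\alpha$. Since $\Omega$ is bounded, both cases yield $A(I)\le C\epsilon^{-\kappa}\beta$. This proves (6), and (8) gives (7). ∎

### C.3 Steering Fields

A field *steers* $I$ at scale $h$ if $\|v\|\le1/(\Lambda^2h)$ and its rates lie in $[1/2,2]$. It steers *strictly* if $\|v\|\le1/(2\Lambda^2h)$ and its rates lie in $[3/4,5/4]$.

**Lemma 15.** Suppose that $v$ steers an $h$-narrow segment at scale $h$, and let $\varrho=|v(x_i)|$. Then, for all $i\le k\le j$,
$$T\le64\Lambda\varrho^2h,\qquad \operatorname{diam}I\le8\Lambda\varrho h,\qquad |v(x_k)-v(x_i)|\le\frac{\varrho}{2n}.$$

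*Proof.* By (6) and (7), $T/2\le2\varrho\sqrt{\Lambda hT}+T/\Lambda$. This gives the first bound, and (6) gives the second. The third follows from $\|v\|\operatorname{diam}I\le8\varrho/\Lambda$. ∎

A *frame* of size $m$ on $I$ at scale $h$ consists of fields $v_1,\dots,v_m$ steering $I$ at scale $h$, orthonormal vectors $u_1,\dots,u_m\in\mathbb R^n$, and *lengths* $\varrho_l>0$, such that
$$|v_l-\varrho_lu_l|\le\varrho_l/(2n)\quad\text{on }I.$$
Necessarily $m\le n$. A frame remains a frame on subsegments and at smaller scales.

**Lemma 16.** Let an $h$-narrow segment carry a frame of size $m\ge0$ and a strictly steering field $v$, both at scale $h$. Suppose that $|v(x_i)|\le\varrho_l/(16n)$ for all $l\le m$. Then the frame extends to size $m+1$, with
$$\sqrt{T/(64\Lambda h)}\le\varrho_{m+1}=|v_{m+1}(x_i)|\le2|v(x_i)|.$$

*Proof.* The matrix with columns $v_l(x_i)/\varrho_l-u_l$ has norm at most $1/2$. Hence there is $a\in\mathbb R^m$ with $|a|\le2|v(x_i)|$ such that
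$$v_{m+1}=v-\sum_{l\le m}(a_l/\varrho_l)v_l$$
is orthogonal to $u_1,\dots,u_m$ at $x_i$. Projecting onto their orthogonal complement gives $|v_{m+1}(x_i)|\le|v(x_i)|+|a|/2\le2|v(x_i)|$.

Since $\sum_l|a_l|/\varrho_l\le1/8$, the field $v_{m+1}$ steers $I$. In particular, it is nonzero at $x_i$. Normalize this vector to obtain $u_{m+1}$, and apply Lemma 15. ∎

Steering fields exist away from a small set of levels.

**Lemma 17.** Fix $\gamma>0$ and put $w=\epsilon^{-\gamma}$. For $y_0\in\Omega$ and $\rho,h\ge\epsilon^4$, there is a set $\Sigma\subset\mathbb R$ with $|\Sigma|\le w$ and the following property. If $[i,j]$ is $h$-narrow, $|x_i-y_0|\le\rho$, and $\operatorname{dist}(F(x_i),\Sigma)\ge w^2h$, then some field $v$ strictly steers it at scale $h$, with
$$\|v\|\le\frac1{wh},\qquad |v(x_i)|\le\frac\rho h .$$

*Proof.* Put $\rho'=\min\{\rho,\epsilon^{\gamma/(2n)}\}$ and $H=w^2h$. Cover $\Omega\cap B(y_0,\rho)$ by at most $C\sqrt w$ closed balls $B(y,\rho')$. For each, take a model $P$ on $B(y,2\rho')$. Use $X(P,s,y)$ with $s=H/(C_1\rho')$, where $C_1$ is a large constant. Let $\Sigma$ collect the numbers $su$ for $(x,u,z)\in X^0$, over all these balls. Then $|\Sigma|\le CN_0\sqrt w\le w$.

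Choose a ball containing $x_i$, and put $u=F(x_i)/s$ and $a=(y,u,0)$. Then $d_0(a)\ge H/s=C_1\rho'$. Thus $a$ lies in a one-dimensional stratum of the line $Y_2\cap Y_3$. Lemma 11 gives a stratified $V$ with $V(a)=(0,1,0)$ and $\operatorname{Lip}(V)\le Cs/H$. On $B(y,2\rho')$, define
$$v(x)=s^{-1}V_x\big(x,u,P(x)-F(x_i)\big),$$
and extend $v$ by nearest-point projection onto this ball.

The argument of $V$ lies in $Y_1$ and is within $C\rho'$ of $a$. Hence $|v|\le C\rho'/H$ and $\|v\|\le C/H$. By (4), the iterates of the segment that lie in $B(y,2\rho')$ satisfy
$$|\langle\nabla F(x_k),v(x_k)\rangle-1|\le\frac C{C_1}+\frac{Ch}H\le\frac14 .$$

If the segment left $B(y,2\rho')$, then $v$ would steer it up to and including the first exit. Lemma 15 would bound the diameter of that part by $C\Lambda\rho'/w^2<\rho'$, a contradiction. So the rate bound holds on the whole segment. ∎

### C.4 Proof of Lemma 4

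**Lemma 18.** Fix $\gamma>0$. Every $\tau$-quiet segment satisfies $F(x_j)\le F(x_i)+\epsilon^{-\gamma}\tau$.

*Proof.* Assume $\gamma\le1$, put $w=\epsilon^{-\gamma/5}$, and suppose that $F$ rises by more than $w^5\tau$. We construct a frame of size $n+1$.

Call a subsegment a *climb* if $F$ is minimal at its first iterate and maximal at its last. Its *height* is its oscillation. Recall that one step raises $F$ by at most $\tau$. Hence, if $\tau\le h'\le h$, a climb of height $h$ has both an initial and a terminal subclimb with height in $[h',2h']$. They are obtained by first and last passage, respectively.

*Step 1: a first steering field.* Apply Lemma 17 with this $w$, scale $2w\tau$, and $\rho=1+\operatorname{diam}\Omega$. The levels within $3w^3\tau$ of $\Sigma$ have measure at most $6w^4\tau$. Choose another level $c\in[F(x_i),F(x_j)-w\tau]$.

Consider the first iterate with $F\ge c+w\tau$ and the last preceding iterate with $F\le c$. They bound a climb with height in $[w\tau,2w\tau]$. Lemma 17 provides a strictly steering field on it, and Lemma 16 turns this into a frame of size one.

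By Lemma 15, this climb has diameter at most $8\Lambda/w\le\epsilon^{\gamma/10}$. Fix a model $P$ on a ball of that radius containing it. Its degree bound depends only on $\gamma$. With the corresponding $N_0$, set
$$\nu=5N_0+6,\qquad Q=2\nu(n+2),\qquad \omega=w^{-1/(nQ)}.$$
Since $\omega$ is a fixed positive power of $\epsilon$, we have $\Lambda^2\omega\to0$. We will prove the following.

> **Claim.** Let a climb in this ball have height $h\ge\omega^{-Q}\tau$ and be steered at scale $h$ by $v$. Let $\varrho$ be the norm of $v$ at its first iterate. Then it has a subclimb of height $h'\ge\omega^Qh$ that is strictly steered at scale $h'$ by a field whose norm at the first iterate is at most $12\omega^3\varrho$.

Apply the Claim to the newest field of the frame, and then apply Lemma 16. The lengths decrease at each application, so the hypothesis of Lemma 16 holds. Since $\omega^{nQ}w\tau=\tau$, this can be done $n$ times. The resulting frame has size $n+1$, a contradiction. It remains to prove the Claim.

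*Step 2: localization.* Use $X(P,1/\varrho,0)$ and the lifts $p_k=(x_k,\varrho P(x_k),0)\in Y_1$. Define the *size* of a subclimb as $\varrho$ times its height. By Lemma 15, the lifts of a subclimb of size $\ell\ge\varrho\tau$ have diameter at most $\ell/\omega$.

Say that a subclimb has *rank* $m$ if its size is at most $d_{m-1}(p)$, where $p$ is its first lift. The given climb has rank $0$, because $\varrho h\le1$. Rank $n+2$ is impossible.

Consider a subclimb of rank $m$ and size $\ell$, with first lift $p$. For $r=0,\dots,N_0$, choose an initial subclimb $I_r$ of size
$$\ell_r\in[\omega^{\nu+5r}\ell,\ 2\omega^{\nu+5r}\ell],$$
and let $q_r$ be its last lift. Put $\zeta=\omega^{2\nu-3}\ell$, so that $\zeta\le\omega^3\ell_r$ for every $r$.

Suppose that $d_m\ge\zeta$ at $p$ or at some $q_r$. Take a subclimb that starts at $p$ or ends at $q_r$, respectively, with size in $[\omega^2\zeta,2\omega^2\zeta]$. Its lifts have diameter at most $2\omega\zeta$, so it has rank $m+1$. Restart with this subclimb. There can be at most $n+1$ restarts, and all heights involved are at least $\omega^Qh\ge\tau$. We may therefore assume that $d_m<\zeta$ at $p$ and at every $q_r$.

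*Step 3: a nearly tangent secant.* Apply Lemma 12 at $p$ with radius $2\omega^{\nu-1}\ell$. Since $\Delta\ge\ell$, each $\pi(q_r-p)$ is within $2\zeta$ of $Z$. Two indices $r<r'$ are therefore assigned the same point of $Z$, and
$$|\pi(q_r-p)|\le\ell_{r'}/\omega+4\zeta\le5\omega^3\ell_r .$$
Lemma 12(II) gives a stratified $V$ with
$$\operatorname{Lip}(V)\le C\omega^{\nu-1},\qquad |V(p)-(q_r-p)|\le6\omega^3\ell_r .$$

Write $I_r=[i,j]$ and $h'=\ell_r/\varrho$. On $I_r$, define
$$\tilde v(x)=V_x\big(x,\varrho P(x_i),P(x)-P(x_i)\big).$$
The argument of $V$ lies in $Y_1$ and is within $C\ell_r/\omega$ of $p$. At these points $V_u=\ell_r(1+O(\omega^3))$ and $|V_z|\le C\omega^{\nu-1}h'$. By (4), the rates of $\tilde v$ are $h'(1+O(\omega^3))$. Since $\ell\le1$, we also have $\|\tilde v\|\le C\omega^{\nu-1}$. Hence $\tilde v/h'$ strictly steers $I_r$ at scale $h'$.

*Step 4: the new field is short.* The vector $b=\tilde v(x_i)$ is within $6\omega^3\ell_r$ of $x_j-x_i$. By (7),
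$$\tfrac34h'T+|b|^2\le6\omega^3\ell_r|b|+|b|\sqrt{\tau T}+C\Lambda\omega^{\nu-1}h'T .$$
The last term is at most $h'T/4$, and $|b|\sqrt{\tau T}\le|b|^2/2+h'T/2$. Hence $|b|\le12\omega^3\ell_r$. Dividing by $h'$ proves the Claim. ∎

Lemma 4 follows from (6) and from Lemmas 13 and 18, each applied with $\gamma/2$.

### C.5 Proof of Theorem 6

Appendix A gives the SFO bound and verifies the hypotheses of Lemma 13. Apply that lemma with $\gamma=1/J^2$, so that $\epsilon^{-\gamma}=W$. Work on its event, and assume that the iterates stay in $\Omega$.

A *run* is the segment generated by one copy of a block in (2). For $j<D$, a run of $\mathsf B(j,m)$ is $(WH_{j+1}/K)$-quiet. By Lemma 18, any indices $k\le l$ within it satisfy
$$F(x_l)\le F(x_k)+H_{j+1}/10. \tag{9}$$
For $j=D$, the same holds with $H_D$ in place of $H_{j+1}$.

Call a run of $\mathsf B(j,m)$ *slow* if $F$ decreases by less than $H_j$ from its first iterate to its last. By (9), a slow run has oscillation less than $2H_j$, so it is $2H_j$-narrow. We prove the following for $j=0,\dots,D$.

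> For some $m\le n$, a slow run of $\mathsf B(j,m)$ carries a frame of size $m$ at scale $2H_j$, with lengths $\varrho_l\ge\Gamma_{l-1}/W$.

For $j=0$, take the entire schedule and the empty frame. This run is slow because $H_0=K$ exceeds the oscillation of $f$ on $\Omega$.

**[Induction step]** Let $I$ be such a run for some $j<D$. By (3) and (6),
$$\operatorname{diam}I\le\rho:=W^3H_j\Gamma_m .$$
Apply Lemma 17 at its first iterate with this $\rho$, $w=W$, and $h=2H_{j+1}$. Call a level *bad* if it is within $W^2h$ of $\Sigma$, and *good* otherwise. We claim that $I$ contains one of the following:

(a) a slow run of $\mathsf B(j+1,m)$;

(b) a run of $\mathsf U(j+1,m)$ that starts at a good level and decreases $F$ by less than $H_{j+1}/2$.

Suppose that it contains neither. Consider one of the $W^4$ outer repetitions in (2). If all its $4K$ consecutive copies of $\mathsf U(j+1,m)$ started at good levels, they would decrease $F$ by at least $2H_j$, which is impossible. So each repetition contains a copy that starts at a bad level. Select one such starting iterate in each repetition.

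Between any two selected iterates lie $W^4$ consecutive runs of $\mathsf B(j+1,m)$, none of which is slow. By (9), the two values of $F$ differ by at least $(W^4-1)H_{j+1}>2W^2h$. The selected values are therefore near $W^4$ distinct elements of $\Sigma$. This contradicts $|\Sigma|\le W$ and proves the claim.

In case (a), restrict the frame to the slow run.

In case (b), the run of $\mathsf U(j+1,m)$ is $h$-narrow by (9). Lemma 17 gives a strictly steering field whose initial norm is at most $W^3K\Gamma_m$. The existing frame has lengths at least $K^2\Gamma_m/W$, so Lemma 16 applies. Because the run contains $\mathsf S(j+1,m)$, its duration is at least $H_{j+1}\Gamma_m^2$. The frame therefore extends to size $m+1$ with
$$\varrho_{m+1}\ge\Gamma_m/\sqrt{128\Lambda}\ge\Gamma_m/W .$$
In particular, $m+1\le n$. The run thus ends with a nonempty run of $\mathsf B(j+1,m+1)$, which is slow by (9). Restricting the extended frame to it completes the induction.

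**[Final scale]** We have found a slow run $[i,j]$ of some $\mathsf B(D,m)$. It is $2H_D$-narrow, and its duration is at least $K^4H_D/\epsilon^2$. Suppose that $g=\nabla F(x_i)$ has $|g|>\epsilon$.

The constant field $v=g/|g|^2$ has norm less than $1/\epsilon\le1/(2\Lambda^2H_D)$. Since $\nabla F$ is Lipschitz, its rates lie in $[1/2,2]$ within distance $\epsilon/C$ of $x_i$. Up to and including a first exit from that ball, Lemma 15 bounds the diameter by
$$16\Lambda H_D/\epsilon=16\Lambda\epsilon/K<\epsilon/C .$$
So there is no exit, and $v$ steers the whole run. Lemma 15 then gives $T\le128\Lambda H_D/\epsilon^2$, a contradiction. Hence the checkpoint $x_i$ is $\epsilon$-stationary, which proves (I).

For (II), (5) bounds the squared error of the minibatch gradient at every checkpoint by $WH_D/(K\eta_{\max})\le\epsilon^2/4$. The selected checkpoint therefore has gradient norm at most $2\epsilon$. ∎

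### C.6 Proof of Corollary 7

For integers $q\ge9$ and $i\ge1$, take the cyclic schedule with $n=q$, $J=q^2$, $W=2^i$, and LR $\eta$. Discard the finitely many pairs for which the stages cannot be realized. The target accuracy is $\epsilon_{q,i}=2^{-iq^4}$, and the cost is at most
$$c_{q,i}=\epsilon_{q,i}^{-2-\delta_q},\qquad \delta_q=(5q+26)/q^2 .$$
Concatenate these schedules in increasing order of $c_{q,i}$. There are $O(\log S)$ pairs with $c_{q,i}\le S$, so all of them finish within $O(S\log S)$ samples.

Fix any $q\ge9$ such that $\mathcal M$ embeds isometrically in $\mathbb R^q$. Theorem 6 is uniform in the initial point, so it applies conditionally on the past. Since $\sum_i\epsilon_{q,i}^2<\infty$, the Borel–Cantelli lemma shows that, almost surely, all but finitely many of the schedules $(q,i)$ succeed. Their consecutive cost bounds have constant ratio. The smallest gradient norm after $S$ samples is therefore at most $S^{-1/(2+\delta_q)+o(1)}$. Intersect these events over all large $q$. ∎

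### C.7 Proof of Theorem 8

Choose an integer $q>9/\delta$. On the flat torus $(\mathbb R/8\mathbb Z)^{q+1}$, use addition as the retraction. Let $f$ be smooth, with
$$f(x,y)=\frac{|x|^2}2-\frac{y^{q+1}}{q+1}\qquad\text{on }[-2,2]^q\times[-2,2].$$
Choose $f$ outside this cube so that it has a Hessian eigenvalue at least $2$ somewhere. Then $L_r\ge2$, so every admissible LR is below $1$.

Let $\chi$ be a smooth $\mathbb R^q$-valued map equal to $x$ on the cube. Put $f_\xi=f-\langle\xi,\chi\rangle$, with $\xi$ uniform on $[-1,1]^q$. Inside the cube, RSGD reads
$$x_{t+1}=(1-\eta_t)x_t+\eta_t\bar\xi_t,\qquad y_{t+1}=y_t+\eta_ty_t^q,$$
where $\bar\xi_t$ is the minibatch mean. Take $x_0=(1,\dots,1)$. Then $x_t\in[-1,1]^q$ as long as $y_t$ stays in $[0,2]$, which we ensure below.

Put
$$\mu_t=\prod_{k<t}(1-\eta_k),\qquad w_{k,t}=\eta_k\prod_{k<l<t}(1-\eta_l),\qquad v_t=\sum_{k<t}\frac{w_{k,t}^2}{3b_k}.$$
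Then $x_t=\mu_tx_0+\sum_{k<t}w_{k,t}\bar\xi_k$ and $\sum_{k<t}w_{k,t}=1-\mu_t$. If $\mu_t>3/4$, every coordinate of $x_t$ exceeds $1/2$.

The coordinates of $x_t$ are independent and log-concave, with variance $v_t$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. Hence
$$\mathbb P(|x_t|\le\epsilon)\le(2\epsilon/\sqrt{v_t})^q\le\epsilon^4\qquad\text{whenever }v_t\ge v_*:=4\epsilon^{2-8/q}.$$
There are at most $\epsilon^{-3}$ steps. With probability at least $1-\epsilon$, therefore,
$$|x_t|>\epsilon\quad\text{at every }t\text{ with }\mu_t>3/4\text{ or }v_t\ge v_*. \tag{10}$$
Write $S=\sum_tb_t$.

**[Part (II)]** Take $y_0=0$, so that $y_t=0$ for all $t$. If $\mu_t\le3/4$, the Cauchy–Schwarz inequality gives
$$v_t\ge\frac{(1-\mu_t)^2}{3S}\ge\frac1{48S}\ge v_*$$
for small $\epsilon$. Thus (10) covers every iterate.

**[Part (I)]** Let $t_*$ be the first step with temperature below $14v_*$, or the index of the last iterate if there is none. For $t\le t_*$, use $\eta_k\ge(1-(1-\eta_k)^2)/2$ and telescope:
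$$v_t\ge\frac{14v_*}3\sum_{k<t}\eta_k\prod_{k<l<t}(1-\eta_l)^2\ge\frac{7v_*}3(1-\mu_t^2).$$
This is at least $v_*$ when $\mu_t\le3/4$. So (10) covers all $t\le t_*$.

Put $y_*=(2\epsilon)^{1/q}$. The recursion for $y_t$ is deterministic, continuous in $y_0$, and nondecreasing in $t$ for $y_0\ge0$. By the intermediate value theorem, some $y_0\in[0,y_*]$ gives $y_{t_*}=y_*$. By $A$-monotonicity, the remaining duration is at most $14Av_*S$. While $y_t\le2y_*$, the total further increase of $y_t$ is at most
$$14Av_*S\,(2y_*)^q=O(\epsilon^{\delta-8/q})<y_* .$$
Hence $y_t\in[y_*,2y_*]$ for all $t\ge t_*$, and $|\partial_yf(x_t,y_t)|\ge2\epsilon$ at those times. Together with (10), this shows that no iterate is $\epsilon$-stationary. ∎
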